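# Coverage of jackknife conformal prediction with the *k*-nearest neighbor method: a short counting proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic stability; Coverage; Exchangeability; Jackknife; Nearest neighbors; Prediction interval

## Abstract

Jackknife conformal prediction equips *k*-nearest neighbor (*k*-NN) predictions with prediction intervals without setting data aside for calibration. Kuronen et al. (2025) showed that, for $n$ i.i.d. training points and a symmetric score algorithm, the coverage is at least $1-\alpha-2\sqrt{\nu}$ if the score is out-of-sample stable with parameter $\nu$. For scores computed from the $k$ nearest neighbors alone, this gives $1-\alpha-2\sqrt{k/n}$. We give a simpler, self-contained proof of both guarantees for prediction sets that include their boundary. The proof sorts the points that the procedure would miss, adds up $1+2+3+\cdots$, and takes an expectation. It requires only exchangeability of the data and reduces the two losses to $\sqrt{2\nu}$ and $\sqrt{2k/(n+1)}$. For general scores and exchangeable data, the constant $\sqrt2$ is the best possible.

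## 1. Introduction

A forest attribute map is more useful when each predicted value comes with an interval of known reliability. Many such maps are made with the *k*-nearest neighbor (*k*-NN) method, and conformal prediction can turn the variation among the neighbors into a prediction interval (Papadopoulos et al., 2011; Kuronen et al., 2025). Leave-one-out calibration (Vovk, 2015; Barber et al., 2021) suits this setting, because every field plot then serves for both training and calibration. Its coverage is not automatic, however, since the calibration scores and the score of the new point come from training sets of different sizes.

Barber et al. (2021, Theorem 5 and Sec. 5.5) bounded the resulting loss of coverage for absolute residuals of stable regression algorithms, including *k*-NN. Kuronen et al. (2025, Eqs. (12) and (20)) extended the argument to general conformity scores. For i.i.d. data and a symmetric algorithm with stability parameter $\nu$, they obtained coverage of at least $1-\alpha-2\sqrt\nu$. For scores based on the $k$ nearest neighbors, they deduced

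$$P\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ \ge\ 1-\alpha-2\sqrt{k/n}. \tag{1}$$

Both proofs first establish the coverage of an oracle prediction set at the auxiliary level $\alpha+\sqrt\nu$. They then bound the probability that the jackknife set fails to contain the oracle set. Comparisons of the same kind, with the same term $2\sqrt\nu$, were used by Angelopoulos et al. (2024, Theorem 6.12) and, for time series, by Jiang et al. (2026). Stability has also been used to study coverage conditional on the training data (Steinberger and Leeb, 2023; Liang and Barber, 2023), which is not considered here.

A different technique is used for the jackknife+, where no stability is assumed. Barber et al. (2021, Theorem 1 and Sec. 6) let each of the $n+1$ points act as the new point and counted the failures from an array of leave-two-out residuals. Their count is a tournament argument in the tradition of Landau (1953) and gives coverage $1-2\alpha$. It was developed further by Bhattacharyya et al. (2026) and Gasparin (2026). We take from Barber et al. (2021) this array, the idea of counting failures, and the observation that only the removal of a neighbor can alter a *k*-NN prediction. The step added here is to sort the failures, which shows that each further failure requires more altered scores than the previous one is required to have.

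Our aim is to prove the guarantees of Kuronen et al. (2025) by this single count. First, we derive both of them, with smaller constants, for exchangeable data and symmetric algorithms. Second, we read off from the same count a sharper *k*-NN bound that benefits from a small $\alpha$. Third, we show that the constant for general scores is optimal under exchangeability. The whole coverage proof is in Appendix A and uses no earlier result on conformal prediction.

## 2. Data

Let $n\ge2$ and $N=n+1$. We write $Z_i=(X_i,Y_i)$ for the features and response of unit $i$. The points $Z_1,\dots,Z_n$ form the training data, and $Z_N$ is the new point. We assume that $Z_1,\dots,Z_N$ are exchangeable, i.e., that reordering them does not change their joint distribution. This includes the i.i.d. case. Ties among features, responses and scores are allowed.

## 3. Methods

### 3.1. Conformity scores and the *k*-NN method

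A score algorithm $\mathcal A$ maps a training set to a real-valued score function $s(z)$, where $z=(x,y)$. Throughout, $\mathcal A$ is assumed to be measurable and symmetric, i.e., unaffected by the order of the training points.

For $1\le k<n$, a *k*-NN score is a score of the form

$$s(z)=g\big(z;\,z_{(1)},\dots,z_{(k)}\big), \tag{2}$$

where $z_{(1)},\dots,z_{(k)}$ are the $k$ training points whose features are nearest to $x$. The function $g$ and the distance are arbitrary but fixed. Examples are the absolute residual from the mean of the neighbors, this residual divided by their standard deviation plus a fixed positive offset, and the score of Romano et al. (2019) computed from their sample quantiles.

Equal distances are resolved by independent uniform labels, which are attached to the points and regarded as part of the $X_i$. This preserves exchangeability and symmetry. The only property of Eq. (2) that we use is that removing a training point other than the $k$ neighbors leaves the score unchanged.

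### 3.2. Conformal jackknife prediction

Let $\hat s$ be the score function trained on $Z_1,\dots,Z_n$, and let $\hat s_{-i}$ be the one trained on these points without $Z_i$. Fix $\alpha\in(0,1)$. Let $\hat q$ be the $\lceil(1-\alpha)N\rceil$th smallest of the jackknife scores $\hat s_{-i}(Z_i)$, $i=1,\dots,n$, with $\hat q=\infty$ if this rank exceeds $n$. The prediction set is

$$\hat C(x)=\{y:\hat s(x,y)\le\hat q\}. \tag{3}$$

Put $a=\lfloor\alpha N\rfloor=N-\lceil(1-\alpha)N\rceil$. Then $\hat q$ is the $a$th largest jackknife score, or $\infty$ if $a=0$. Hence

$$Y_N\notin\hat C(X_N)\quad\Longleftrightarrow\quad \#\{i\le n:\hat s_{-i}(Z_i)\ge\hat s(Z_N)\}\le a-1. \tag{4}$$

Kuronen et al. (2025, Sec. 3.2.5) display Eq. (3) with a strict inequality, but the set inclusion in their proof requires the form used here. With a strict inequality their guarantee would be false, because a constant score gives an empty set whenever $a\ge1$. The two forms have the same coverage if $P(\hat s(Z_N)=\hat q)=0$.

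As in their work, the score is called out-of-sample stable with parameter $\nu$ if

$$P\big(\hat s(Z_N)\ne\hat s_{-i}(Z_N)\big)\le\nu,\qquad i=1,\dots,n. \tag{5}$$

Their condition has $<\nu$ and therefore implies Eq. (5).

## 4. Results

### 4.1. Coverage guarantees

Suppose that the data are exchangeable and $\mathcal A$ is symmetric. In Appendix A we show that, for every score satisfying Eq. (5), the prediction set of Eq. (3) has

$$P\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ \ge\ 1-\alpha-\sqrt{2\nu}, \tag{6}$$

and that, for every *k*-NN score (Eq. (2)), it has

$$P\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ \ge\ 1-\alpha-\sqrt{2k/(n+1)}. \tag{7}$$

Since $\sqrt2<2$, these imply both guarantees of Kuronen et al. (2025), and in particular Eq. (1). For *k*-NN scores the same proof also gives

$$P\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ \ge\ 1-\alpha-\kappa-\sqrt{\kappa^2+2\alpha\kappa},\qquad \kappa=\frac{k}{n+1}. \tag{8}$$

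Appendix B shows that, whatever the value of $\alpha$, the term $\sqrt{2\nu}$ in Eq. (6) cannot be replaced by $c\sqrt\nu$ with a constant $c<\sqrt2$. That example uses a general score and exchangeable data. We make no optimality claim for *k*-NN scores or for i.i.d. data.

### 4.2. Comparison of the bounds

Table 1 evaluates the bounds with $n$ equal to the numbers of field plots in the two study areas of Kuronen et al. (2025). In both cases, the loss allowed by Eq. (8) is about a quarter of that allowed by Eq. (1).

**Table 1.** Guaranteed coverage for $\alpha=0.1$ and $k=5$, rounded down.

| $n$ | Eq. (1) | Eq. (7) | Eq. (8) |
|---|---|---|---|
| 2734 | 0.814 | 0.839 | 0.878 |
| 30433 | 0.874 | 0.881 | 0.894 |

## 5. Discussion

The earlier proof of Eq. (1) chooses an auxiliary level, constructs an oracle set and obtains its coverage from the ranks of exchangeable scores. It then compares two empirical quantiles at different levels, applies Markov's inequality and joins the two parts by a union bound. A separate argument supplies the stability parameter of *k*-NN. Appendix A keeps the oracle scores, there called $T_i$, but needs none of these steps. It proves one inequality that holds for every data set and takes its expectation. The square root arises from the sum $1+2+\cdots+m$, so there is no parameter to tune.

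The count also covers the approximate stability used by Barber et al. (2021). Suppose that $P(|\hat s(Z_N)-\hat s_{-i}(Z_N)|>\varepsilon)\le\nu$ for all $i$, and replace $\hat q$ by $\hat q+\varepsilon$. In Appendix A, write $T_{ij}+\varepsilon$ for $T_{ij}$ in Eq. (9), and let $D$ count the pairs of missed points with $|T_{ij}-T_i|>\varepsilon$. A predecessor $i$ of $j$ that contributes no such pair has $T_{ij}+\varepsilon\ge T_i\ge T_j$. The count is therefore unchanged, and Eq. (6) holds for the enlarged set.

Like the argument for Eq. (1), the proof of Eqs. (7) and (8) requires that the score depend on the training data only through the neighbors. If the features, their scaling or a normalizing median are estimated from the same training data, any training point may affect the score. Eq. (6) still applies when these steps are included in a symmetric $\mathcal A$, but $\nu$ must then be bounded separately. Finally, all the guarantees are marginal and do not ensure coverage within a particular forest stratum.

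## Appendix A. Proof of Eqs. (6)–(8)

For $i=1,\dots,N$, let $T_i$ be the score of $Z_i$ when $\mathcal A$ is trained on the other $n$ points. For $j\ne i$, let $T_{ij}$ be the score of $Z_i$ when $Z_j$ is left out as well. If $Z_j$ acts as the new point, its score is $T_j$ and the jackknife scores are the $T_{ij}$, $i\neq j$. Following Eq. (4), we call $j$ *missed* if

$$\#\{i\ne j: T_{ij}\ge T_j\}\le a-1. \tag{9}$$

Let $M$ be the number of missed points. Let $D$ be the number of ordered pairs $(i,j)$ of distinct missed points with $T_{ij}\ne T_i$.

List the missed points from the largest $T_j$ to the smallest, with ties in any order. The point $j$ in position $a+\ell$, where $\ell\ge1$, has $a+\ell-1$ predecessors $i$, all with $T_i\ge T_j$. By Eq. (9), at most $a-1$ of them have $T_{ij}=T_i$, so at least $\ell$ of them contribute a pair $(i,j)$ to $D$. If $M>a$, it follows that $D\ge1+2+\cdots+(M-a)\ge(M-a)^2/2$. Thus, for every data set,

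$$M\le a+\sqrt{2D}. \tag{10}$$

By exchangeability and symmetry, every point is missed with the same probability $p=P(Y_N\notin\hat C(X_N))$, so $E(M)=Np$. Taking expectations in Eq. (10), and using $a\le\alpha N$ and $E(\sqrt D)\le\sqrt{E(D)}$, gives

$$p\le\alpha+\frac{\sqrt{2E(D)}}{N}. \tag{11}$$

Eq. (5) states that $P(T_{ij}\ne T_i)\le\nu$ for $i=N$, and by exchangeability and symmetry this holds for every pair. Hence $E(D)\le N^2\nu$, which proves Eq. (6).

For a *k*-NN score, $T_{ij}\ne T_i$ requires $j$ to be one of the $k$ neighbors of $i$. Hence $D\le kM\le kN$, which proves Eq. (7).

For the refinement, keep the bound $E(D)\le kE(M)=kNp$, so that Eq. (11) gives $p-\alpha\le\sqrt{2\kappa p}$. If $p\le\alpha$, Eq. (8) is immediate. Otherwise, squaring and rearranging gives $(p-\alpha-\kappa)^2\le\kappa^2+2\alpha\kappa$, which proves Eq. (8). ∎

## Appendix B. Optimality of the constant in Eq. (6)

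Fix $\alpha\in(0,1)$, take $N$ large enough that $a\ge1$, and choose an integer $m$ with $1\le m\le N-a$. Let the features be constant, and let $(Y_1,\dots,Y_N)$ be a uniformly random ordering of $1,\dots,N$. Give a response $y$ the score $0$ if $y\ge a$ and some integer $j$ with $y<j\le a+m$ is absent from the training responses. Otherwise give it the score $N+1-y$. The data are exchangeable and the algorithm is symmetric.

Index the points by their responses. Then $T_i=N+1-i>0$. Moreover, $T_{ij}=0$ for the $m(m+1)/2$ pairs with $a\le i<j\le a+m$, and $T_{ij}=T_i$ for all other pairs. The left side of Eq. (9) thus equals $\min(j,a)-1$ for $j\le a+m$, and $j-1\ge a$ for $j>a+m$. Exactly $a+m$ points are missed. The miss probability and the probability in Eq. (5) are therefore

$$p=\frac{a+m}{N}\qquad\text{and}\qquad\nu=\frac{m(m+1)}{2N(N-1)}.$$

Let $N\to\infty$ with $m/N\to t\in(0,1-\alpha)$. Then $p-\alpha\to t$ and $\nu\to t^2/2$, so $(p-\alpha)/\sqrt\nu\to\sqrt2$. ∎
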